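# STOCHASTIC CONVEX PROGRAMMING: A DIRECT PROOF OF EXTENDED DUALITY UNDER STRICT FEASIBILITY

Claude

*Autonomous unpublished manuscript*

Rockafellar and Wets showed that a strictly feasible two-stage convex stochastic program has no duality gap and has an optimal multiplier consisting of an integrable part and a singular part. A short proof is given here, in which one extremal sequence of sets produces both parts and their signs. The accompanying derivative formula and characterizations of strict feasibility are included, with one sign corrected and one degenerate exception noted. Direct proofs are also given of the extended Kuhn-Tucker conditions and, when the decision sets are bounded, of the approximation of optimal multipliers by integrable ones.

**1. Introduction.** The problem **P** studied by Rockafellar and Wets in [11] is to minimize

$$(1.1)\qquad J(x)=f_{10}(x_1)+\int_S f_{20}(s,x_1,x_2(s))\,\sigma(ds)$$

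over the set

$$X_0=\{x=(x_1,x_2)\in R^{n_1}\times\mathscr L^\infty_{n_2}\mid x_1\in C_1,\ x_2(s)\in C_2\text{ a.s.}\},$$

subject to

$$(1.2)\qquad f_{1i}(x_1)\le0\quad(1\le i\le m_1),\qquad f_{2i}(s,x_1,x_2(s))\le0\ \text{ a.s.}\quad(1\le i\le m_2).$$

The measure $\sigma$ is a probability, and $C_1,C_2$ are nonempty closed convex sets. All the functions $f_{1i}$ and $f_{2i}(s,\cdot,\cdot)$ are convex and everywhere finite. As functions of $s$ alone, the $f_{2i}$ are measurable, summable for $i=0$, and bounded for $i\ge1$.

These bounds are locally uniform in the other variables. Indeed, on a cube centered at $0$, a convex function $h$ lies between $2h(0)-M$ and $M$, where $M$ is its largest value at a vertex. This justifies each use of dominated convergence below. It also shows that $J$ is finite and that the left sides of (1.2) form an element $G(x)$ of

$$U=R^{m_1}\times\mathscr L^\infty_{m_2}.$$

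Thus $x$ is *feasible* if $x\in X_0$ and $G(x)\le0$. The problem is *strictly feasible* if

$$(1.3)\qquad G(\hat x)\le-\epsilon\mathbf 1\quad\text{for some }\hat x\in X_0\text{ and }\epsilon>0,$$

where every component of $\mathbf 1\in U$ is the constant $1$.

The main result of [11], its Theorem 2, gives an optimal multiplier under (1.3). The proof there quotes the decomposition of $(\mathscr L^\infty)^*$, shows separately that the decomposition preserves positivity, and applies two theorems of conjugate duality from [8]. Later extensions [3], [4], [7] likewise combine perturbation theory with a known decomposition. The shortest route we know is to apply a general multiplier rule and then decompose the multiplier, as Geiersbach and Henrion [2] do for a control problem. In all these treatments the decomposition is imported. It is due to Yosida and Hewitt [12]. Its usual derivation represents functionals by finitely additive measures, splits these by lattice operations, and then proves that the purely finitely additive part is concentrated on small sets; see [6, Theorem 1].

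Here those three steps and the positivity argument are replaced by one short construction (§2). The multiplier itself comes from the usual Hahn-Banach argument (§3), and the theorem follows in §4 without conjugate functions. Sections 5 and 6, which are not needed for it, prove the other two theorems of [11]. The original proofs of those rest on the earlier papers [10] and [9]. Ours use neither these papers, nor conjugates of integral functionals, nor measurable selections.

Besides elementary integration and convexity, we use the following textbook facts, the last only in §5.

* *Hahn-Banach.* If $q$ is a finite sublinear function on a real vector space and $w$ is any vector, some linear $\pi\le q$ has $\pi(w)=q(w)$.
* *Radon-Nikodym.* Over a finite measure space, a continuous linear functional $\nu$ on $\mathscr L^\infty$ has an $\mathscr L^1$ density if $\nu(1_{E_k})\to0$ whenever $E_k\downarrow\emptyset$.
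* *Alaoglu.* Bounded weak\*-closed sets in the dual of a normed space are weak\*-compact.
* A continuous convex function on a nonempty closed bounded convex subset of a Hilbert space attains its minimum.

**2. Positive functionals and the extended dual.** Let $(\Omega,\mu)$ be the disjoint union of $m_1$ points of mass one and $m_2$ copies of $(S,\sigma)$. Then $U=\mathscr L^\infty(\Omega)$. An element $y=(y_1,y_2)$ of $Y=\mathscr L^1(\Omega)$ acts on $U$ by $y(u)=\int uy\,d\mu$. A linear functional $\lambda$ on $U$ is *positive*, written $\lambda\ge0$, if $\lambda(u)\ge0$ for $u\ge0$. It is then continuous, with $\|\lambda\|=\lambda(\mathbf 1)$. We write $\lambda(E)$ for $\lambda(1_E)$.

A continuous linear functional $y^\circ$ is *singular* if there are measurable sets $\Omega_k\uparrow\Omega$ such that $y^\circ(u)=0$ whenever $u$ vanishes outside some $\Omega_k$. These functionals form a space $Y^\circ$. They ignore the $m_1$ added points, so they are just the $m_2$-tuples $(y_i^\circ)$ of singular functionals on $\mathscr L^\infty(S)$ used in [11].

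PROPOSITION 1. *A pair $(y,y^\circ)\in Y\times Y^\circ$ is determined by its sum. Every positive linear functional $\lambda$ on $U$ is such a sum, with $y\ge0$ and $y^\circ\ge0$.*

*Proof.* Suppose two pairs have the same sum, and let $\Omega_k'$ and $\Omega_k''$ be the sets belonging to their singular parts. The two densities have equal integrals over every measurable subset of $\Omega_k'\cap\Omega_k''$. Hence they coincide, and so do the pairs.

Given $\lambda\ge0$, put

$$c=\sup_{\delta>0}\ \inf\{\lambda(E)\mid\mu(\Omega\setminus E)\le\delta\}.$$

Choose $E_j$ with $\mu(\Omega\setminus E_j)\le2^{-j}$ and $\lambda(E_j)\le c+2^{-j}$. The sets $\Omega_k=\bigcap_{j\ge k}E_j$ satisfy $\lambda(\Omega_k)\le c$, and they increase to $\Omega$ once a fixed null set is added to each. For $u\ge0$, the numbers $\lambda(u1_{\Omega_k})$ increase and are at most $\lambda(u)$. Therefore

$$\nu(u)=\lim_k\lambda(u1_{\Omega_k})$$

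defines a linear functional on $U$ with $0\le\nu\le\lambda$ and $\nu(\Omega)\le c$. By construction, $y^\circ=\lambda-\nu$ is positive and singular.

If $B_k\uparrow\Omega$, then $B_k\cap\Omega_k\uparrow\Omega$, so the definition of $c$ gives

$$\lim_k\nu(B_k)\ \ge\ \lim_k\lambda(B_k\cap\Omega_k)\ \ge\ c\ \ge\ \nu(\Omega).$$

Thus $\nu(\Omega\setminus B_k)\to0$, and $\nu$ has a density $y\ge0$. ∎

The device of discarding small sets that carry as much mass as possible is borrowed from proofs of the biting lemma; compare [1].

From now on we identify $(y,y^\circ)$ with $\lambda=y+y^\circ$. The pairs with both parts nonnegative are then exactly the positive functionals on $U$. The *weak\*\* topology* on $Y\times Y^\circ$ is that of pointwise convergence on $U$. The *extended Lagrangian* is

$$\tilde L(x,\lambda)=J(x)+\lambda(G(x))\qquad\text{for }x\in X_0,\ \lambda\ge0.$$

It is $-\infty$ if $x\in X_0$ and $\lambda$ is not positive, and $+\infty$ if $x\notin X_0$. The *extended dual* $\tilde{\mathbf D}$ is to maximize

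$$\tilde g(\lambda)=\inf_x\tilde L(x,\lambda)$$

over $Y\times Y^\circ$. The *basic dual* **D** is to maximize the restriction $g$ of $\tilde g$ to $Y$. By Proposition 1, for real $\beta$,

$$(2.1)\qquad\{\tilde g\ge\beta\}=\{\lambda\in U^*\mid\lambda\ge0,\ J(x)+\lambda(G(x))\ge\beta\text{ for all }x\in X_0\},$$

which is a weak\*-closed subset of $U^*$.

The supremum of $\tilde L(x,\cdot)$ is $J(x)$ when $x$ is feasible. Otherwise it is $+\infty$: for $x\in X_0$, take large multiples of the indicator of $\{G(x)>0\}$. Consequently $\sup\mathbf D\le\sup\tilde{\mathbf D}\le\inf\mathbf P$, and

$$(2.2)\qquad(\bar x,\lambda)\text{ is a saddle-point of }\tilde L\iff\bar x\text{ is feasible and }J(\bar x)=\tilde g(\lambda).$$

**3. The optimal value function.** For $u\in U$ let

$$\phi(u)=\inf\{J(x)\mid x\in X_0,\ G(x)\le u\}.$$

This function is convex and nonincreasing, and $\phi(0)=\inf\mathbf P$. Moreover,

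$$(3.1)\qquad\tilde g(\lambda)=\inf_u\{\phi(u)+\lambda(u)\},$$

since the infimum of $\lambda(u)$ over $u\ge G(x)$ is $\lambda(G(x))$ if $\lambda\ge0$, and $-\infty$ otherwise.

The next statement is the classical max formula of convex analysis. We include its usual proof.

PROPOSITION 2. *Let $\psi$ be an extended-real-valued convex function on a real vector space. Suppose that $\psi(0)$ is finite and that for each $w$ there is $t>0$ with $\psi(tw)<+\infty$. Then*

$$\psi'(0;w)=\max\{\pi(w)\mid\pi\text{ linear},\ \pi\le\psi-\psi(0)\}.$$

*Proof.* We may take $\psi(0)=0$. The value $\psi(w)=-\infty$ is impossible, since $0$ lies between $w$ and a point $-t'w$, $t'>0$, where $\psi<+\infty$. The quotient $\psi(tw)/t$ is nondecreasing in $t>0$ and is at least $-\psi(-t'w)/t'$. Its limit $q(w)=\psi'(0;w)$ as $t\downarrow0$ is therefore finite, and $q\le\psi$. The function $q$ is positively homogeneous, and it is subadditive because $2\psi(tv+tw)\le\psi(2tv)+\psi(2tw)$. A linear functional lies below $\psi$ exactly when it lies below $q$, so the Hahn-Banach theorem finishes the proof. ∎

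**4. The main duality theorem.** The following is Theorem 2 of [11], with two necessary corrections that are explained in the remark below.

THEOREM 1. *If* **P** *is strictly feasible, then*

$$(4.1)\qquad\inf\mathbf P=\max\tilde{\mathbf D}<+\infty.$$

*If in addition $\inf\mathbf P>-\infty$, then*

$$(4.2)\qquad\phi'(0;u)=\max\{-\lambda(u)\mid\lambda\text{ solves }\tilde{\mathbf D}\}\quad\text{for every }u\in U.$$

*Of the following conditions,* (a) *and* (b) *are equivalent and imply* (c). *All three are equivalent unless $\tilde g\equiv-\infty$.*

(a) **P** *is strictly feasible.*

(b) *$\phi(0)<+\infty$, and $\phi$ is norm-continuous near $0$ as an extended-real-valued function.*

(c) *Every level set $\{\tilde g\ge\beta\}$, $\beta\in R$, is bounded, and hence weak\*\*-compact.*

*Proof.* Assume (1.3). Then $\phi(u)\le J(\hat x)$ for $\|u\|\le\epsilon$. If $\phi(0)=-\infty$, then $\tilde g\equiv-\infty$ and (4.1) is trivial. Otherwise Proposition 2 expresses $\phi'(0;u)$ as the maximum of $-\lambda(u)$ over the linear functionals $\lambda$ satisfying

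$$\phi(v)+\lambda(v)\ge\phi(0)\quad\text{for all }v\in U.$$

These functionals are positive because $\phi$ is nonincreasing, so they belong to $Y\times Y^\circ$ by Proposition 1. By (3.1) they are precisely the elements with $\tilde g(\lambda)=\phi(0)$. This proves (4.1) and (4.2).

(a) ⇔ (b). Assume (1.3) and let $\|u\|<\epsilon$. The convex function $\theta(t)=\phi(u+t\mathbf 1)$ is less than $+\infty$ on an open interval about $0$. It is either finite or identically $-\infty$ there, and hence continuous. The inequalities $\theta(\|v\|)\le\phi(u+v)\le\theta(-\|v\|)$ show that $\phi$ is continuous at $u$. Conversely, (b) gives $\phi(-\epsilon\mathbf 1)<+\infty$ for small $\epsilon>0$, which is (1.3).

(a) ⇒ (c). Taking $x=\hat x$ in (2.1) gives $\epsilon\|\lambda\|=\epsilon\lambda(\mathbf 1)\le J(\hat x)-\beta$. Compactness follows from Alaoglu's theorem.

(c) ⇒ (a) when $\tilde g\not\equiv-\infty$. Suppose (a) fails, and consider the familiar auxiliary problem

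$$\text{minimize }t\text{ over }(t,x)\in R\times X_0\text{ subject to }G(x)-t\mathbf 1\le0.$$

It has the form of **P**, with $t$ as an extra first-stage variable. It is strictly feasible and its infimum is nonnegative. Applying (4.1) to it, we obtain $\rho\ge0$ with

$$t(1-\rho(\mathbf 1))+\rho(G(x))\ge0\quad\text{for all }t\in R,\ x\in X_0.$$

Thus $\rho(\mathbf 1)=1$ and $\rho(G(x))\ge0$ on $X_0$. By (2.1), adding $\rho$ maps each level set into itself. Some level set is nonempty, and it must be unbounded. ∎

COROLLARY. *Let* **P** *be strictly feasible. Then $\bar x$ solves* **P** *if and only if $(\bar x,\lambda)$ is a saddle-point of $\tilde L$ for some $\lambda\in Y\times Y^\circ$. In that case the multipliers that serve are exactly the solutions of $\tilde{\mathbf D}$.*

*Proof.* Combine (2.2) and (4.1). ∎

REMARK. In [11], formula (4.2) is printed without the minus sign, and the case $\tilde g\equiv-\infty$ is not excepted. To see that both changes are forced, take $C_1=R$, $m_1=m_2=1$, $f_{10}(x_1)=x_1$, $f_{20}=0$ and $f_{21}=-1$. If $f_{11}(x_1)=-x_1$, then $\phi(u)=-u_1$ near $0$, while the unique dual solution is $\lambda(u)=u_1$. If instead $f_{11}=0$, then (a) fails, but (c) holds because every level set is empty.

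**5. Limits of integrable multipliers.** For bounded decision sets, integrable multipliers can be read off from a least-squares residual. This is the classical quadratic penalty idea; see [5], and [3] for a related regularization of almost sure constraints.

PROPOSITION 3. *Let $C_1$ and $C_2$ be bounded, and let $\beta\in R$. If no feasible $x$ has $J(x)\le\beta$, then $g(z)>\beta$ for some $z\in Y$.*

*Proof.* The set $X_0$ is closed, bounded and convex in the Hilbert space $R^{n_1}\times\mathscr L^2_{n_2}$, and $J$ is bounded on it. The convex function

$$V(x)=(J(x)-\beta)_+^2+\int_\Omega G(x)_+^2\,d\mu$$

is continuous there, by dominated convergence along almost surely convergent subsequences. Let $x^*$ minimize it. By hypothesis $V(x^*)>0$. Put $t=(J(x^*)-\beta)_+$ and $y=G(x^*)_+$.

For $x\in X_0$ and $0\le\tau\le1$, comparison with the point $x^*+\tau(x-x^*)$ and convexity of $J$ and $G$ give

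$$V(x^*)\le\big(J(x^*)-\beta+\tau[J(x)-J(x^*)]\big)_+^2+\int_\Omega\big(G(x^*)+\tau[G(x)-G(x^*)]\big)_+^2\,d\mu.$$

Equality holds at $\tau=0$, so the right side has a nonnegative derivative there. This says that

$$t(J(x)-\beta)+y(G(x))\ge V(x^*)\quad\text{for all }x\in X_0.$$

Since $J$ is bounded, we may increase $t$ slightly, making it positive while keeping the left side at least $V(x^*)/2$. Then $z=y/t$ has $g(z)>\beta$. ∎

The next result contains Theorem 1 of [11]. Strict feasibility is not assumed.

THEOREM 2. *Let $C_1$ and $C_2$ be bounded. Then $\inf\mathbf P=\sup\tilde{\mathbf D}=\sup\mathbf D$, and* **P** *has a solution if it is feasible. In the weak\*\* topology,*

$$(5.1)\qquad\tilde g(\lambda)=\limsup_{z\to\lambda,\ z\in Y}g(z)\quad\text{for all }\lambda\in Y\times Y^\circ.$$

*The following properties of $\lambda\in Y\times Y^\circ$ are equivalent:*

(a) *$\lambda$ solves $\tilde{\mathbf D}$;*

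(b) *$\lambda$ is the weak\*\* limit of a maximizing net for* **D**;

(c) *$-\lambda\in\partial\phi(0)$;*

(d) **P** *is feasible, and $(\bar x,\lambda)$ is a saddle-point of $\tilde L$ for one, or equivalently each, of its solutions $\bar x$.*

*Proof.* Since $J$ is bounded on $X_0$, we have $\inf\mathbf P>-\infty$. Proposition 3, applied to every $\beta<\inf\mathbf P$, gives equality of the three values. A finite infimum is attained, for otherwise the choice $\beta=\inf\mathbf P$ would give $g(z)>\inf\mathbf P$.

By (2.1), $\tilde g$ is upper semicontinuous, which gives "$\ge$" in (5.1). For the reverse inequality let $\beta<\tilde g(\lambda)$, so that $\lambda\ge0$. Fix $x^0\in X_0$. Every neighborhood of $\lambda$ contains all $z\in Y$ for which

$$d(z)=\sum_{j=1}^k|\lambda(u_j)-z(u_j)|$$

is small enough, for suitable $u_1,\dots,u_k\in U$. We may assume $u_1=G(x^0)$. For $N>1$, adjoin first-stage variables $t_j\in[-N,N]$ and consider the problem

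$$\text{minimize }J(x)+\sum_jt_j\lambda(u_j)\quad\text{subject to }x\in X_0,\quad G(x)-\sum_jt_ju_j\le0.$$

It has the form of **P**, with bounded decision sets. Every feasible point costs at least $J(x)+\lambda(G(x))>\beta$, and the basic dual objective is $g(z)-Nd(z)$. Proposition 3 therefore supplies $z\in Y$ with

$$\beta+Nd(z)<g(z)\le J(x^0)+\lambda(u_1)+d(z).$$

Thus $g(z)>\beta$, and $d(z)\to0$ as $N\to\infty$. This proves (5.1).

Since $\sup\mathbf D=\sup\tilde{\mathbf D}$, formula (5.1) makes (a) and (b) equivalent. Finally, (a) means $\tilde g(\lambda)=\phi(0)$. This is (c) by (3.1). It forces **P** to be feasible, since $\tilde g<+\infty$, and so it is equivalent to (d) by (2.2). ∎

**6. Pointwise optimality conditions.** Neither boundedness of $C_1,C_2$ nor strict feasibility is assumed here. Fix $\lambda=y+y^\circ$, and for $\xi=(\xi_1,\xi_2)\in R^{n_1}\times R^{n_2}$ write

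$$L_1(x_1)=f_{10}(x_1)+\sum_{i=1}^{m_1}y_{1i}f_{1i}(x_1),\qquad L_2(s,\xi)=f_{20}(s,\xi)+\sum_{i=1}^{m_2}y_{2i}(s)f_{2i}(s,\xi),$$

$$l(x_1)=\inf\{y^\circ(G(x_1,x_2))\mid x_2\in\mathscr L^\infty_{n_2},\ x_2(s)\in C_2\text{ a.s.}\}.$$

The following is Theorem 3 of [11]. Two ideas in the proof come from Rockafellar and Wets: pricing random changes in $x_1$ [9], and splicing functions along the sets attached to a singular functional [11] (compare [7, Lemma 13]). We combine them so that conditions (ii) and (iii) come from a single inequality.

THEOREM 3. *The pair $(\bar x,\lambda)$ is a saddle-point of $\tilde L$ if and only if the following hold for some $p\in\mathscr L^1_{n_1}$.*

(i) *$\bar x$ is feasible, $y\ge0$, $y^\circ\ge0$, and for all constraint indices $i$,*

$$y_{1i}f_{1i}(\bar x_1)=0,\qquad y_{2i}(s)f_{2i}(s,\bar x_1,\bar x_2(s))=0\ \text{ a.s.},\qquad y_i^\circ(f_{2i}(\cdot,\bar x_1,\bar x_2(\cdot)))=0.$$

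(ii) *$l(\bar x_1)=0$, and $\bar x_1$ minimizes $L_1(x_1)+l(x_1)+x_1\cdot\int p\,d\sigma$ over $C_1$.*

(iii) *Almost surely, $(\bar x_1,\bar x_2(s))$ minimizes $L_2(s,\xi)-\xi_1\cdot p(s)$ over $R^{n_1}\times C_2$.*

*Proof.* By (2.2), a saddle-point is characterized by four properties: $\bar x$ is feasible, $\lambda\ge0$, $\lambda(G(\bar x))=0$, and $\bar x$ minimizes $\tilde L(\cdot,\lambda)$. The first three amount to (i), since $\lambda(G(\bar x))$ is then a sum of nonpositive terms. We assume (i) and show that the fourth is equivalent to (ii) and (iii) for some $p$.

For $x\in X_0$ and $v\in\mathscr L^\infty_{n_1}$ put

$$K(x)=L_1(x_1)-L_1(\bar x_1)+y^\circ(G(x)),$$

$$\Delta(v,x_2)=\int_S[L_2(s,v(s),x_2(s))-L_2(s,\bar x_1,\bar x_2(s))]\,\sigma(ds).$$

Then $K(\bar x)=0$ and $\tilde L(x,\lambda)-\tilde L(\bar x,\lambda)=K(x)+\Delta(x_1,x_2)$. Since $l(\bar x_1)\le y^\circ(G(\bar x))=0$, condition (ii) is equivalent to

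$$(6.1)\qquad A(x):=K(x)+(x_1-\bar x_1)\cdot\int p\,d\sigma\ge0\quad\text{for all }x\in X_0.$$

Condition (iii) says that almost surely

$$(6.2)\qquad r(s,\xi):=L_2(s,\xi)-L_2(s,\bar x_1,\bar x_2(s))-(\xi_1-\bar x_1)\cdot p(s)\ge0\quad\text{for all }\xi\in R^{n_1}\times C_2.$$

Integrating (6.2) at $\xi=(x_1,x_2(s))$ and adding (6.1) gives $K(x)+\Delta(x_1,x_2)\ge0$. This proves sufficiency.

Conversely, let $\bar x$ minimize $\tilde L(\cdot,\lambda)$. The convex function

$$\psi(w)=\inf_{x\in X_0}\{K(x)+\Delta(x_1+w,x_2)\},\qquad w\in\mathscr L^\infty_{n_1},$$

has $\psi(0)=0$ and is nowhere $+\infty$. Proposition 2 gives a linear $\pi\le\psi$. In particular,

$$-\Delta(\bar x_1-w,\bar x_2)\le\pi(w)\le\Delta(\bar x_1+w,\bar x_2).$$

By dominated convergence, $\pi(w_k)\to0$ whenever the $w_k$ are uniformly bounded and tend to $0$ almost surely. Hence $\pi$ is continuous, and the Radon-Nikodym theorem gives it a density $p\in\mathscr L^1_{n_1}$. With $w=v-x_1$, the inequality $\pi\le\psi$ becomes

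$$(6.3)\qquad A(x)+\int_Sr(s,v(s),x_2(s))\,\sigma(ds)\ge0\quad\text{for all }x\in X_0,\ v\in\mathscr L^\infty_{n_1}.$$

Intersecting the sets attached to the components $y_i^\circ$, we obtain $S_k\uparrow S$ such that $A(x)$ is unchanged when $x_2$ is altered on any one $S_k$.

In (6.3), first take $v=\bar x_1$ and replace $x_2$ by $\bar x_2$ on $S_k$. This gives

$$A(x)+\int_{S\setminus S_k}r(s,\bar x_1,x_2(s))\,\sigma(ds)\ge0,$$

and (6.1) follows as $k\to\infty$.

Next fix $\xi\in R^{n_1}\times C_2$ and let $E=\{s\in S_k\mid r(s,\xi)<0\}$. Take $x_1=\bar x_1$, and let $(v,x_2)$ equal $\xi$ on $E$ and $(\bar x_1,\bar x_2)$ elsewhere. Then $A(x)=0$, so (6.3) reads $\int_Er(s,\xi)\,\sigma(ds)\ge0$. Thus $E$ is null. Discard these null sets for all $k$ and all $\xi$ in a countable dense subset of $R^{n_1}\times C_2$. Continuity of $r(s,\cdot)$ now gives (6.2). ∎
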